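# An elementary proof of the register law for testing Slater determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen showed that, for a fixed number of particles or holes and a fixed infidelity threshold, testing for a Slater determinant in $n$ orbitals with a quantum register of $r\le n$ levels takes $\Theta(\min\{\sqrt n,n/r\})$ copies, even if the register is never reset. We give an elementary proof of this law, including the uniformity of its lower bound in the particle number. The lower bound replaces the copies one at a time. Each replacement is controlled by a norm inequality for a sum of partial transposes, whose proof takes a few lines. No entropy, transport inequality or quantum affinity is needed. The argument shows that a test with $T$ copies and $r$ levels distinguishes a Haar-random pure state in dimension $D$ from the maximally mixed state with bias at most $T(T+r)/D$. Chen's bound is of the order of the square root of this quantity.

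## I. INTRODUCTION

A Slater determinant is the antisymmetrized product of orthonormal one-particle states. If two copies can be measured together, the cost of testing for this form does not grow with the number $n$ of orbitals [1–3]. Suppose instead that the copies come in sequence and that only $r\le n$ quantum levels survive between arrivals. Chen [4] proved that the optimal number of copies is then

$$T=\Theta(\min\{\sqrt n,\;n/r\}), \tag{1}$$

for a fixed number of particles or holes and a fixed infidelity threshold. We give a shorter proof of this register law.

The difficult part is the lower bound for a register that stays coherent. It reduces to distinguishing copies of one Haar-random vector in $\mathbb C^D$ from copies of $I/D$. Reference [4] treats this problem with a method it credits to He [5]. It bounds the entropy of the posterior and converts that bound into a Bures prediction error, using a transport inequality on the sphere. It then accumulates the errors through the Petz affinity of two mixtures of the hypotheses.

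We compare acceptance probabilities directly. Replacing copy $t+1$ by $I/D$ produces $t$ swap terms, one for each earlier copy. Each term is the expectation of an operator transposed on the register, which has norm at most $r$. Adding these norms gives $rt$, and hence only $T=\Omega(\sqrt{D/r})$. However, a *product* of these operators over distinct copies also has norm at most $r$, whatever its length. This forces their sum to have norm at most $r+2t$. The two terms give the two branches of Eq. (1).

The closest earlier argument is that of Akresh and Beckey [6]. We use their telescoping sum and their recursion for Haar moments. They treat measurements whose effects stay positive under partial transposition, which covers $r=1$. Our contribution is Lemma 1 and its use to carry that argument through a quantum register. Arunachalam and Schatzki [7] obtained a weaker purity bound for a coherent register by a recursion that removes the first copy. For a register cleared after each pair, the tight purity bound is in Refs. [8, 9]. Our upper bounds use known estimators [4, 8–10], and our reduction to fermions is that of Ref. [4]. We prove these steps as well.

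Table I compares the lower bounds. Section II states the results, Sec. III proves the upper bound, and Sec. IV proves the lower bound.

**TABLE I.** Lower bounds on the copies needed to distinguish a Haar-random pure state from $I/D$, for $1\le r\le D$.

| Register | Copies | Method |
|---|---|---|
| None [6] | $\Omega(\sqrt D)$ | Telescoping and partial transposition |
| Cleared [8, 9] | $\Omega(\min\{\sqrt D,D/r\})$ | Likelihood ratios |
| Coherent [7] | $\Omega((D/r)^{1/15})$, as evaluated in [4] | Recursion over permutations |
| Coherent [4] | $\Omega(\min\{\sqrt D,D/r\})$ | Entropy, transport and affinity |
| Coherent (this work) | $\Omega(\min\{\sqrt D,D/r\})$ | Telescoping and Lemma 1 |

## II. SETTING AND RESULTS

### A. States and registers

The input is a density operator $\rho$ on $\bigwedge^k\mathbb C^n\subset(\mathbb C^n)^{\otimes k}$. Exchanging particles and holes is a unitary map on each copy that preserves the set of determinants, so we assume $1\le k\le n/2$. The infidelity is

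$$e=1-\max_\phi\langle\phi|\rho|\phi\rangle,$$

with $\phi$ ranging over all normalized determinants. The one-body matrix $\gamma$ is $k$ times the reduced state of one particle. Thus $\langle w|\gamma|w\rangle$ is the probability that orbital $w$ is occupied. The eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ of $\gamma$ satisfy (Appendix A)

$$1-\lambda_k\;\le\; e\;\le\; k-\operatorname{Tr}\gamma^2. \tag{2}$$

A test with a *coherent register* holds an $r$-dimensional quantum system and an unlimited classical record. When a copy arrives, the test applies any instrument, chosen according to the record, to the register and that copy. Only the register and the extended record are kept. After $T$ copies a final measurement accepts or rejects. A *cleared register* is the special case in which the register is discarded after every second copy.

### B. Haar moments

For a Haar-random unit vector $u\in\mathbb C^D$ we use the standard formula [11]

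$$\sigma_t:=\mathbb E\,|u\rangle\langle u|^{\otimes t}=\frac{1}{D(D+1)\cdots(D+t-1)}\sum_{\pi}U_\pi , \tag{3}$$

where $U_\pi$ runs over the $t!$ permutations of the tensor factors. We also use the fact that an operator commuting with every $U\otimes U$, for $U$ unitary, is a linear combination of the identity and the swap $\mathsf S$ [11]. For operators, $\|\cdot\|$ is the operator norm.

### C. Results

**Theorem 1 (Register law; Theorem 1 of Ref. [4]).** Let $0<\varepsilon<1$, $1\le r\le n$ and $1\le k\le n/2$. Consider tests that accept when $e=0$ and reject when $e\ge\varepsilon$, each with probability at least $2/3$.

(i) If $n\ge48/(1-\varepsilon)^2$, every such test with a coherent register uses

$$T\ge\min\{\sqrt n/12,\;n/(144r)\}$$

copies. For $k\ge2$ this holds even if the input is promised to be pure.

(ii) There is such a test with a cleared register that uses $O(k^4\varepsilon^{-2}\min\{\sqrt n,n/r\})$ copies, with an absolute implied constant.

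In particular, Eq. (1) holds in both models for fixed $k$ and $\varepsilon$.

**Theorem 2 (Bias with a coherent register).** Consider any test on $T$ copies of a state on $\mathbb C^D$ with a coherent $r$-level register. Let $p_{\rm Haar}$ and $p_{\rm mix}$ be its acceptance probabilities on $\sigma_T$ and on $(I/D)^{\otimes T}$. Then

$$|p_{\rm Haar}-p_{\rm mix}|\le T(T+r)/D. \tag{4}$$

## III. UPPER BOUND WITH A CLEARED REGISTER

Keep one particle of each copy. Its state is $\tau=\gamma/k$, with purity $q=\operatorname{Tr}\tau^2$. A determinant has $q=1/k$, and by Eq. (2) an input with $e\ge\varepsilon$ has $q\le1/k-\varepsilon/k^2$.

Suppose a batch of copies gives an unbiased estimate of $q$ with variance at most $\kappa$. Average $\lceil12\kappa k^4/\varepsilon^2\rceil$ independent batches, and reject if the result is below $1/k-\varepsilon/(2k^2)$. By Chebyshev's inequality each error probability is at most $1/3$. It remains to give two such estimates.

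### A. Collisions in a random basis

As in Ref. [10], measure $m=\lceil\sqrt n\rceil\ge2$ copies of $\tau$ in one Haar-random basis. Let $C$ count the pairs with equal outcomes. Equation (3) gives $\mathbb EC=\binom m2(1+q)/(n+1)$, so

$$\hat q=(n+1)C\Big/\binom m2-1$$

is unbiased.

Each basis vector $u$ obeys $\mathbb E\langle u|\tau|u\rangle^\ell\le\|\sigma_\ell\|\le\ell!/n^\ell$. By Hölder's inequality, any $\ell\le4$ given copies show any given outcomes with probability at most $24/n^\ell$. Now $C^2$ is a sum of indicators, each involving at most four copies. Its mean is therefore at most 24 times its mean for independent uniform outcomes.

For uniform outcomes, one pair collides with probability $1/n$, and two different pairs both collide with probability $1/n^2$. With $\nu=\binom m2/n\ge1/4$ we get $\mathbb EC^2\le24(\nu+\nu^2)$, and so

$$\operatorname{Var}\hat q\le24(1+1/n)^2(1+1/\nu)\le270 .$$

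The resulting test needs no register and uses $O(k^4\sqrt n/\varepsilon^2)$ copies.

### B. Swaps within random blocks

The second estimate is the block test of Ref. [4]; see also Refs. [8, 9]. Regard $\tau$ as a state in dimension $\bar n=r\lceil n/r\rceil<2n$. Split a Haar-random basis into blocks of size $r$, with projectors $P_b$. Measure $\{P_b\}$ on the first copy and store the resulting state, which occupies $r$ levels. Then measure $\{P_b\}$ on the second copy. If the labels agree, measure the swap and call the outcome $Z=\pm1$. If they differ, put $Z=0$.

The projector $M=\sum_bP_b\otimes P_b$ has $\operatorname{Tr}M=\bar nr$ and $\operatorname{Tr}M\mathsf S=\bar n$. By unitary invariance $\mathbb EM=\alpha I+\beta\mathsf S$, where

$$\alpha=\frac{\bar nr-1}{\bar n^2-1}\ge\frac r{2n},\qquad 0\le\beta=\frac{\bar n-r}{\bar n^2-1}\le\alpha .$$

Since $Z$ is the outcome of the observable $M\mathsf S$, we have $\mathbb EZ=\alpha q+\beta$ and $\mathbb EZ^2=\alpha+\beta q\le2\alpha$. Thus $(Z-\beta)/\alpha$ is unbiased, with variance at most $2/\alpha\le4n/r$. The resulting test uses $O(k^4n/(r\varepsilon^2))$ copies. The cheaper of the two tests proves Theorem 1(ii).

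## IV. LOWER BOUND WITH A COHERENT REGISTER

### A. A sum of partial transposes

Write an operator on the register and another system in blocks, $X=\sum_{a,b=1}^r|a\rangle\langle b|\otimes X_{ab}$. Its partial transpose on the register is $X^\Gamma=\sum_{a,b}|b\rangle\langle a|\otimes X_{ab}$. We need two facts.

First, $\|X^\Gamma\|\le r\|X\|$ [12]. Indeed, the block matrix $X^\Gamma$ is the sum of its $r$ cyclic diagonals. Each diagonal has one block in every row and column, so its norm is at most $\max_{a,b}\|X_{ab}\|\le\|X\|$.

Second, if every block of $X$ commutes with every block of $Y$, then $X^\Gamma Y^\Gamma=(YX)^\Gamma$. The $(a,c)$ blocks of the two sides are $\sum_bX_{ba}Y_{cb}$ and $\sum_bY_{cb}X_{ba}$.

**Lemma 1 (Sum over copies).** Let $F_1,\dots,F_t$ be Hermitian operators of norm at most one on $\mathbb C^r\otimes(\mathbb C^D)^{\otimes t}$, where $F_s$ acts only on the register and copy $s$. Then

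$$\Big\|\sum_{s=1}^tF_s^\Gamma\Big\|\le r+2(t-1). \tag{5}$$

*Proof.* Call $W=F_{s_1}^\Gamma\cdots F_{s_j}^\Gamma$ a *word* of length $j\ge1$ if its indices are distinct. Blocks acting on different copies commute, so the two facts give

$$W=(F_{s_j}\cdots F_{s_1})^\Gamma,\qquad\|W\|\le r .$$

The sum $G=\sum_sF_s^\Gamma$ is Hermitian. Let $\xi$ be an eigenvector with eigenvalue $g\ne0$. Let $\mu$ be the largest value of $\|W\xi\|/\mathrm{length}(W)$ over all words. It is positive because $G\xi\ne0$. Fix a word $W$ that attains it, and let $j$ be its length.

If $s$ occurs in $W$, then $\|WF_s^\Gamma\xi\|\le r\|F_s^\Gamma\xi\|\le r\mu$. If it does not, then $WF_s^\Gamma$ is a word of length $j+1$, and $\|WF_s^\Gamma\xi\|\le(j+1)\mu$. Summing over $s$ gives

$$|g|\,j\mu=\|WG\xi\|\le j\,r\mu+(t-j)(j+1)\mu .$$

Hence $|g|\le r+(t-j)(1+1/j)\le r+2(t-1)$. ∎

### B. Replacing one copy

We now prove Theorem 2. Put $\omega=I/D$, and let $p_t$ be the acceptance probability on $\sigma_t\otimes\omega^{\otimes(T-t)}$. Then $p_1=p_{\rm mix}$ and $p_T=p_{\rm Haar}$. Fix $1\le t<T$, and let $\mathsf S_s$ swap copies $s$ and $t+1$.

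Sorting the permutations in Eq. (3) into cosets of those that fix $t+1$ gives

$$\sigma_{t+1}=\frac1{D+t}(\sigma_t\otimes I)\Big(I+\sum_{s=1}^t\mathsf S_s\Big).$$

The sum of swaps commutes with permutations of the first $t$ copies, and hence with $\sqrt{\sigma_t}\otimes I$. Therefore

$$\sigma_{t+1}-\sigma_t\otimes\omega=\frac1{D+t}(\sqrt{\sigma_t}\otimes I)\Big(\sum_{s=1}^t\mathsf S_s-\frac tD I\Big)(\sqrt{\sigma_t}\otimes I). \tag{6}$$

Cut the test after copy $t$. Everything before the cut is one instrument, with Kraus operators

$$K_x:(\mathbb C^D)^{\otimes t}\to\mathbb C^r,\qquad\sum_xK_x^\dagger K_x=I .$$

The label $x$ consists of the record and an unobserved Kraus index. For continuous records the sum is an integral (Appendix B).

In both experiments, all copies after $t+1$ are independently in the state $\omega$. Given the record, the rest of the test is thus the same two-outcome measurement on the register and copy $t+1$. Let $F^x$ be its acceptance effect minus its rejection effect, so that $-I\le F^x\le I$.

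Define vectors $f^x_a$ and $f^x$ by

$$K_x\sqrt{\sigma_t}=\sum_a|a\rangle\langle f^x_a|,\qquad |f^x\rangle=\sum_a|a\rangle\otimes|f^x_a\rangle .$$

They satisfy $\sum_x\|f^x\|^2=\operatorname{Tr}\sigma_t=1$. Also define

$$E_x=(\sqrt{\sigma_t}K_x^\dagger\otimes I)\,F^x\,(K_x\sqrt{\sigma_t}\otimes I)=\sum_{a,b}|f^x_a\rangle\langle f^x_b|\otimes F^x_{ab}.$$

Acceptance minus rejection probability equals $2p_t-1$ in one experiment and $2p_{t+1}-1$ in the other. By Eq. (6),

$$2(D+t)(p_{t+1}-p_t)=\sum_x\Big[\sum_{s=1}^t\operatorname{Tr}(E_x\mathsf S_s)-\frac tD\operatorname{Tr}E_x\Big]. \tag{7}$$

For the last term, $-I\le F^x\le I$ gives $|\operatorname{Tr}E_x|\le D\|f^x\|^2$.

For the swap terms, let $A$ act on the first $t$ copies and $B$ on a single copy, and write $B^{(s)}$ for $B$ acting on copy $s$. Then $\operatorname{Tr}[(A\otimes B)\mathsf S_s]=\operatorname{Tr}(AB^{(s)})$, as one checks on product operators $A$. Hence

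$$\operatorname{Tr}(E_x\mathsf S_s)=\sum_{a,b}\langle f^x_b|(F^x_{ab})^{(s)}|f^x_a\rangle=\langle f^x|(F^x_s)^\Gamma|f^x\rangle ,$$

where $F^x_s$ is $F^x$ acting on the register and copy $s$. By Lemma 1, the sum over $s$ has modulus at most $(r+2t)\|f^x\|^2$.

The right side of Eq. (7) therefore has modulus at most $r+3t$. Summing over $t$ gives

$$|p_T-p_1|\le\sum_{t=1}^{T-1}\frac{r+3t}{2(D+t)}\le\frac{T(T+r)}D ,$$

which proves Theorem 2.

### C. From Haar states to determinants

Take a test as in Theorem 1(i). For $k=1$ every pure state is a determinant, while $I/n$ has $e=1-1/n\ge\varepsilon$. Theorem 2 then gives $T(T+r)\ge n/3$.

For $k\ge2$ we use the embedding of Ref. [4]. Let $\chi$ be the wedge product of $k-2$ basis orbitals. Among the remaining basis orbitals choose distinct $y_1,\dots,y_d,z_1,\dots,z_d$, with $d=\lfloor(n-k+2)/2\rfloor\ge n/4$. The isometry

$$V:\mathbb C^d\otimes\mathbb C^d\to{\textstyle\bigwedge^k}\mathbb C^n,\qquad V|i\rangle|j\rangle=y_i\wedge z_j\wedge\chi ,$$

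takes product vectors to determinants. Applying $V$ to each arriving copy gives a test on $\mathbb C^d\otimes\mathbb C^d$ with the same register. This test accepts every product vector with probability at least $2/3$.

Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ be a unit vector with reduced states $\psi_A$ and $\psi_B$. The one-body matrix of $V\psi$ is $\psi_A\oplus\psi_B\oplus I_{k-2}$, padded with zeros. The two reduced states have the same spectrum, so Eq. (2) gives

$$1-e\le\lambda_k=\|\psi_A\|\le(\operatorname{Tr}\psi_A^2)^{1/2}.$$

For Haar-random $\psi$, tracing $\sigma_2$ against the swap of the two $A$ factors gives $\mathbb E\operatorname{Tr}\psi_A^2=2d/(d^2+1)\le8/n$. By Markov's inequality,

$$\Pr(e<\varepsilon)\le\frac8{n(1-\varepsilon)^2}\le\frac16 .$$

The test therefore accepts a Haar-random $\psi$ with probability at most $1/3+1/6=1/2$. We have used its guarantee only on pure inputs.

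Now draw independent Haar vectors $u,v\in\mathbb C^d$ and $\psi\in\mathbb C^d\otimes\mathbb C^d$ once. Compare $T$ copies of each of the four states

$$|u\rangle\langle u|\otimes|v\rangle\langle v|,\qquad \frac Id\otimes|v\rangle\langle v|,\qquad\frac Id\otimes\frac Id,\qquad|\psi\rangle\langle\psi| .$$

Theorem 2 applies to each consecutive pair. For the first pair, condition on $v$ and let the test prepare the second factor at each arrival. For the second, let it prepare the first factor. Neither preparation enlarges the register. For the third, take $D=d^2$. Together these give

$$\frac23-\frac12\le T(T+r)\Big(\frac2d+\frac1{d^2}\Big)\le\frac{12\,T(T+r)}n .$$

For every $k$ we thus have $T(T+r)\ge n/72$. Either $T^2\ge n/144$ or $Tr\ge n/144$, which proves Theorem 1(i).

## V. DISCUSSION

The proof never follows the state of the register or a posterior through time. At each cut, all earlier adaptivity and coherence are absorbed into the operators $K_x$. The size of the register enters only through $\|X^\Gamma\|\le r\|X\|$.

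Lemma 1 can be read as monogamy of entanglement. Let $\eta$ be any state of the register and $t$ other systems, and let $\eta_s$ be its marginal on the register and system $s$. Optimizing each $F_s$ in Eq. (5) gives $\sum_s\|\eta_s^\Gamma\|_1\le r+2(t-1)$. A single term can equal $r$, but the average is below three once $t\ge r$. Monogamy of the *squared* negativity is studied in Refs. [13, 14] and is not used here.

We have not revisited the results of Ref. [4] on perfectly complete tests. Its separate-measurement estimator also has a better dependence on $k$ and $\varepsilon$ than that of Sec. III A, which does not affect the register law.

## Appendix A: Infidelity and occupations

We prove Eq. (2). The occupied subspace of a determinant $\phi$ has dimension $k$. It therefore contains a unit vector $w$ orthogonal to the first $k-1$ eigenvectors of $\gamma$. The occupation number of $w$ is a projector that fixes $\phi$, so

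$$\langle\phi|\rho|\phi\rangle\le\langle w|\gamma|w\rangle\le\lambda_k .$$

This is the first inequality.

For the second, which is also in Ref. [4], let $\phi$ be the determinant of the first $k$ eigenvectors. A union bound over the events that one of these orbitals is empty gives $e\le k-\sum_{i\le k}\lambda_i$. Since $\sum_i\lambda_i=k$,

$$\sum_{i>k}\lambda_i^2\le\lambda_k\sum_{i>k}\lambda_i=\lambda_k\sum_{i\le k}(1-\lambda_i)\le\sum_{i\le k}\lambda_i(1-\lambda_i).$$

Thus $\operatorname{Tr}\gamma^2\le\sum_{i\le k}\lambda_i$, and $e\le k-\operatorname{Tr}\gamma^2$.

## Appendix B: Continuous records

For a general measurable record, the Choi matrix of the instrument before the cut is a positive matrix-valued measure. Its trace is a finite measure that dominates every entry, so it has a positive semidefinite density. The columns of the square root of this density, reshaped as matrices, give finitely many Kraus operators that depend measurably on the record. In Sec. IV B, the sum over $x$ then means an integral over records and a sum over these columns. Every estimate there holds for each $x$ separately, so the proof is unchanged.

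---

[1] M. Yaghubi Rad *et al.*, Testing quantum Gaussianity with constant sample complexity (2026), arXiv:2609.40270.

[2] V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, and A. Zhao, Optimal testing of fermionic and bosonic Gaussian states (2026), arXiv:2609.39113.

[3] M. West and M. Larocca, Fermionic Gaussianity can be tested with mode-independent sample-complexity (2026), arXiv:2610.02050.

[4] A. Chen, Testing Slater determinants with limited quantum memory, Research Square (2026), doi:10.21203/rs.3.rs-11860211/v1.

[5] Z. He, Memory capacity and lifetime thresholds for testing pure Gaussianity, Zenodo (2026), doi:10.5281/zenodo.23651220; cited as described in Ref. [4].

[6] O. Akresh and J. Beckey, Tight bounds for purity and product testing from partial transposition (2026), arXiv:2608.27217.

[7] S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory (2026), arXiv:2607.02444.

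[8] S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, in *Proceedings of FOCS 2024*, pp. 1086–1105, arXiv:2404.19105.

[9] W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, Sample complexity of purity and inner product estimation, Phys. Rev. Research **8**, 043077 (2026), arXiv:2410.12712.

[10] A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, in *Proceedings of STOC 2022*, pp. 44–51, arXiv:2111.03273.

[11] A. W. Harrow, The church of the symmetric subspace (2013), arXiv:1308.6595.

[12] J. Tomiyama, On the transpose map of matrix algebras, Proc. Amer. Math. Soc. **88**, 635 (1983).

[13] K. M. R. Audenaert, On a block matrix inequality quantifying the monogamy of the negativity of entanglement (2014), arXiv:1409.0099.

[14] L. Lyu, Quantum negativity is monogamous (2026), arXiv:2611.40361.
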